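# Transparent Disassociation and Its Price

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disassociation, due to Terrovitis, Liagouris, Mamoulis and Skiadopoulos, anonymizes set-valued data by splitting records into chunks. It promises that any $m$ terms of a record are shared by $k$ records of some dataset with the same anonymized form. The original proof only finds a dataset that is consistent with the chunks, and the promise is known to fail against adversaries who know the algorithm. We give an algorithm that keeps the promise against such adversaries, even if they know its random choices. It suppresses no term and adds no record.

We also determine the cost of this protection. For a cluster over $n$ terms, the algorithm is, with high probability, at least as useful as every partition whose chunks contain only combinations of support at least $K=O(k+m\log n)$. For fixed $m\ge2$ we prove that no algorithm improves on the order $k+\log n$. If chunks must follow a term hierarchy, the exact deterministic threshold is $k+1$. If arbitrary chunks with combinations of support zero are admitted, a threshold polynomial in $n$ is necessary and sufficient.

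## 1. INTRODUCTION

A few purchases or search queries are often enough to single out a person in a published log. Disassociation [9] counters this threat without altering any term. It groups the records into clusters and publishes separate projections of each cluster, so that rare combinations can no longer be read off.

The choice of projections, however, is itself informative. Suppose that an adversary sees flu and golf in different chunks, and knows that the algorithm would have kept them together if it could. She learns that the combination is rare. Barakat et al. [2] showed that such reasoning breaks the guarantee of [9]. Awad et al. [1] remove one vulnerable pattern, the *cover problem*, through partial suppression and ghost records. Section 3 gives a dataset that is free of their pattern and can nevertheless be recovered completely.

The main contribution of this paper is a disassociation algorithm whose guarantee holds for its exact inverse, and so withstands every deduction of this kind. The result covers clusters, record chunks, term chunks and shared chunks. It extends to adversaries who know some records in full. Unlike the guarantee of [9], it comes with a bound on information loss, and we prove that the threshold in this bound has the optimal order.

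## 2. PROBLEM DEFINITION

This section fixes the data model, the guarantee and the measure of utility. Figure 1 lists the main symbols.

| Symbol | Explanation | Symbol | Explanation |
|---|---|---|---|
| $D$, $N$ | Dataset, number of records | $T$, $n$ | Domain, number of terms |
| $P$, $T^P$ | Cluster, terms occurring in it | $J$ | Set of clusters |
| $k$, $m$ | Privacy parameters | $K$ | Utility threshold |
| $\pi$ | Vertical partition | $u$ | Utility |

**Figure 1: Notation**

**Data.** A dataset is a list of $N\ge k\ge2$ nonempty subsets of a public domain $T$. Its positions are called *rows*. An *itemset* is a nonempty set of at most $m$ terms, so there are at most $n^m$ itemsets. The *support* of an itemset in a set of rows is the number of those rows that contain it. The itemset *occurs* there if its support is positive. Relative to a set of rows, a set $V$ of terms is

- *$K^m$-anonymous* if every itemset in $V$ has support $0$ or at least $K$;
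- *$K$-dense* if every itemset in $V$ has support at least $K$.

**Disassociation.** As in [9], the rows are divided into *clusters*, whose sizes are published. A *chunk* has a set $J$ of clusters as its scope and a domain $V$ that is $k^m$-anonymous in the rows of $J$. It publishes the bag of projections $r\cap V$ of those rows. It is a *record chunk* if $|J|=1$ and a *shared chunk* otherwise. The chunks that cover a cluster $P$ have disjoint domains. The terms of $T^P$ outside these domains are published as a set, the *term chunk* of $P$.

An itemset $S$ *fits* $P$ if its intersection with the domain of each chunk covering $P$ is empty or occurs in that chunk, and its other terms lie in the term chunk of $P$. Every itemset that occurs in $P$ fits $P$.

**Attack model.** The adversary knows up to $m$ terms of her target's record, but not its row. She also knows the algorithm $\mathcal A$ and its random choices, or *coins*. She can therefore discard every $D'$ with $\mathcal A(D')\ne\mathcal A(D)$.

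**Anonymity guarantee.** Borrowing a word from [12], we call $\mathcal A$ *transparent* if it satisfies the following.

GUARANTEE 1. *Fix any outcome of the coins. For every dataset $D$, every cluster $P$ of $\mathcal A(D)$ and every itemset $S$ that fits $P$, there is a dataset $D'$ with $\mathcal A(D')=\mathcal A(D)$ in which at least $k$ records of $P$ contain $S$.*

We call $D'$ a *witness*. This is the guarantee formulated in [9], with the candidates required to lie in the given cluster. Lemmas 1–3 of [9] construct a $D'$ from the published chunks, but do not establish $\mathcal A(D')=\mathcal A(D)$. We fix the coins because otherwise an algorithm could enlarge its inverse just by returning an arbitrary disassociation with negligible probability.

**Utility.** A *vertical partition* of $P$ is a family of disjoint nonempty subsets of $T^P$, which serve as the domains of its record chunks. It is $K$-dense or $K^m$-anonymous if all its sets are. A *utility* is a function $u$ such that $u(\pi)\le u(\pi')$ whenever each set of $\pi$ lies in a set of $\pi'$. One example is the number of pairs whose support is published exactly,
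$$u_2(\pi)=\sum_{V\in\pi}\binom{|V|}{2}.$$
An output *matches* a class of vertical partitions if its utility is at least that of every member of the class.

## 3. TRANSPARENT DISASSOCIATION

One might hope to repair the algorithm of [9] by running it with a threshold $K$ larger than $k$. No value of $K$ is enough.

EXAMPLE 1. Let $K\ge3$ and $m\ge2$, and consider the following cluster.

| Record | {flu, golf} | {flu, kayak} | {golf, jazz} | {jazz, kayak} |
|---|---|---|---|---|
| Copies | $K-1$ | $K$ | $K$ | $1$ |

Algorithm VERPART of [9] scans the terms by decreasing support, with ties broken, say, alphabetically. It adds a term to the current chunk whenever the chunk remains $K^m$-anonymous. Here it returns {flu, jazz} and {golf, kayak}.

In any cluster with this output, each record has exactly one term from each chunk. If {flu, golf} has support $j$, then {flu, kayak} has support $2K-1-j$ and {jazz, kayak} has support $j-K+2$. The rejection of golf from the first chunk gives $j\le K-1$. The rejection of kayak then gives $j-K+2\ge1$. Hence $j=K-1$, and all records are revealed. Neither chunk has a covered item in the sense of [1, Definition 3], so the repair of [1] is not triggered.

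Our algorithm rests on two ideas. First, the search for good chunks reads only a sample of the rows, and witnesses are built in the other rows. Second, the remaining decisions are made top-down in a hierarchy of terms, with threshold $k+1$. An itemset of support exactly $k$ then provides the $k$ candidates and also explains why two chunks were separated.

THEOREM 1. *For every utility and every $\delta\in(0,1)$, the algorithm of Section 4 is transparent, whatever tree of horizontal splits the publisher supplies. On every dataset, with probability at least $1-\delta$, its output matches the $K$-dense partitions in every cluster, where*
$$K=O\big(k+m\log n+\log(N/\delta)\big).$$
*The comparison excludes at most one term of one cluster. If the tree is learned from a pilot set of records, supports are counted outside that set.*

To state tight bounds we isolate vertical partitioning. A *keyed cluster* is one in which all records contain a designated term $t_0$. Horizontal partitioning gives all clusters but one such a term. In the next theorem, inputs and witnesses are single keyed clusters, and no term or record is excluded. The *threshold* of a class is the least $K$ such that, for every utility, some transparent algorithm matches the class on every input with probability at least $1/2$.

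THEOREM 2. *Fix $m\ge2$ and let $n\ge2$.*

*(a) For $K^m$-anonymous partitions made of nodes of a fixed binary hierarchy of terms, the threshold for deterministic algorithms is exactly $k+1$.*

*(b) For all $K$-dense partitions, the threshold is $\Theta(k+\log n)$.*

*(c) For all $K^m$-anonymous partitions, the threshold is $\Omega(k+n^{1/(16m+16)})$ and $O(k+n^m)$.*

Section 5 proves transparency, Section 6 the upper bounds and Section 7 the lower bounds.

## 4. THE ANONYMIZATION ALGORITHM

The algorithm has parameters $\varepsilon$ and $\theta$, which are set in Section 6. It also has a parameter $c\ge0$, the number of records the adversary may know in full. We write $\kappa=k+c$ and assume $N\ge\kappa$. Theorem 1 uses $c=0$. All ties are broken by fixed rules.

**Sampling.** The publisher fixes a possibly empty set of *pilot* rows, without reading the data. Each other row independently becomes a *guide* row with probability $\varepsilon$. The remaining rows are *free*. We speak of *guide support* and *free support* accordingly. If there are fewer than $\kappa$ free rows, the algorithm publishes one cluster with only a term chunk, and stops.

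**Horizontal partitioning.** The publisher supplies a finite binary tree whose inner nodes are labelled by terms. It may be any function of the pilot records, for instance the recursion tree of HORPART [9] on them. All rows start at the root. At a node labelled $t$, the rows are split according to whether they contain $t$, provided that both parts have more than $\kappa$ free rows. If the split is refused, or the node is a leaf, the rows form a cluster. The *tested* terms of a cluster are the labels on its path, including that of its own node.

Let $P_0$ be the cluster reached through negative answers only. Every other cluster has a tested term that belongs to all its records. In $P_0$ we select a *filler*, an untested term of $T^{P_0}$ with least guide support, and put it in the term chunk. It will keep the records of a witness nonempty, as the term chunk does in [9, Lemma 2]. If there is no untested term, all records of $P_0$ equal the same singleton, and no filler is needed.

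**Planning.** The *plan* $\pi_P$ of a cluster $P$ maximizes $u$ among the vertical partitions that avoid its filler, if any, and are $\theta$-dense in its guide rows.

**Refining.** Terms outside the plans may be shared. Any procedure that reads only the pilot records, the guide records and the division of rows into clusters may select pairs $(J,U)$ such that:

- $J$ consists of at least two clusters and excludes $P_0$;
- no term of $U$ is tested or planned in a cluster of $J$;
- pairs with a common cluster have disjoint sets $U$.

For each cluster $P$ we add the pair $(\{P\},U_P)$, where $U_P$ holds all terms of $T$ except its filler and the terms shared by $P$. We call all these pairs *blocks*, and ignore empty ones.

**Vertical partitioning.** Each block $(J,U)$ receives a *hierarchy*. This is a binary tree with root $U$ and singleton leaves, in which every inner node is the disjoint union of its children. It may depend on the blocks, the plans and the information available to refining. Every set of $\pi_P$ must be a node of the hierarchy on $U_P$.

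A node $V$ is *safe* if, in the rows of $J$,

1. every itemset in $V$ that occurs has free support greater than $\kappa$, and
2. every term of $V$ that occurs has free support at least $\kappa+|J|$.

For $|J|=1$ the second condition follows from the first. The following procedure is called on each root.

```
Algorithm: SPLIT
Input    : A node V of the hierarchy of a block (J, U)
1  if V is safe then publish the chunk with scope J and domain V;
2  else if V = {t} then put t in the term chunk of each
       cluster of J in which it occurs;
3  else call SPLIT on both children of V;
```

If the input is a single keyed cluster, there is no pilot, horizontal partitioning, filler or refining.

**Correctness and complexity.** Subsets of safe sets are safe, so SPLIT publishes exactly the maximal safe nodes. They are $k^m$-anonymous, and the output is a disassociation. For fixed $m$ the running time is polynomial, apart from planning and the procedures the publisher supplies. Exact planning may be expensive, but transparency holds with any planning heuristic that reads the same information. For nonnegative $u$, the approximation ratio of a planner carries over to Theorem 1.

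## 5. ANONYMIZATION PROPERTIES

Fix the coins and the dataset $D$. We first describe changes that leave the output intact, and then use them to build a witness.

**Changes that preserve the output.** A minimal unsafe node is a leaf or has two safe children. The *units* of a block are its minimal unsafe nodes, together with the maximal safe nodes that are not children of these. The units partition the terms of the block.

LEMMA 1. *Let $D'$ agree with $D$ on the pilot and guide rows, and produce the same clusters and filler. Suppose that in every block $(J,U)$ of $D$:*

*(a) each maximal safe node has the same bag of projections on the free rows of $J$ in $D'$ as in $D$;*

*(b) each minimal unsafe node is unsafe in $D'$;*

*(c) the term of each unsafe leaf occurs in the same clusters of $J$ in both datasets.*

*Then $\mathcal A(D')=\mathcal A(D)$.*

PROOF. The plans, blocks and hierarchies are the same for both datasets. Every safe node lies in a maximal safe node, and stays safe by (a). Every unsafe node contains a minimal unsafe node, and stays unsafe by (b). Thus the same domains are published. The chunks agree by (a), and the term chunks by (c). □

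**Construction of a witness.** The next lemma proves transparency in a stronger form.

LEMMA 2. *Let $S$ fit a cluster $P$, and let $Z$ be a set of at most $c$ rows. There is a dataset $D'$ with $\mathcal A(D')=\mathcal A(D)$ in which $k$ rows of $P$ outside $Z$ contain $S$. It agrees with $D$ on $Z$ and differs from $D$ in at most $(m+1)k$ rows.*

PROOF. If the algorithm stopped after sampling, replace $k$ records outside $Z$ by $T^P$. If $P=P_0$ has no untested term, take $D'=D$.

Otherwise call the free rows outside $Z$ *movable*. Every cluster has at least $\kappa$ free rows, so we can fix a set $F$ of $k$ movable rows of $P$. For a scope $J$ containing $P$ and sets $I\subseteq V$, define the following operation.

> GATHER$(J,V,I)$: while some row of $F$ does not contain $I$ and some movable row of $J$ outside $F$ does, exchange the projections of these two rows on $V$.

The operation makes at most $k$ exchanges and preserves the bag of projections on $V$ of the free rows of $J$. When it ends, either all rows of $F$ contain $I$, or no movable row of $J$ outside $F$ does.

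Consider each unit $V$, in a block whose scope $J$ contains $P$, for which $I=S\cap V$ is nonempty. These units are disjoint, so they can be treated independently.

*Case 1: $V$ is safe.* As $S$ fits $P$, the itemset $I$ occurs in $J$. More than $\kappa-c=k$ movable rows therefore contain it. GATHER$(J,V,I)$ places $I$ in every row of $F$.

*Case 2: $V$ is unsafe, with safe children $V_1,V_2$.* Run GATHER$(J,V,I)$. If all rows of $F$ now contain $I$, stop. The bag of $V$ is unchanged, so $V$ remains unsafe.

Otherwise fewer than $k$ movable rows contain $I$, and all of them are in $F$. Put $I_i=I\cap V_i$. As in Case 1, a nonempty $I_i$ lies in more than $k$ movable rows. In particular $I_i\ne I$, so both $I_1$ and $I_2$ are nonempty. Run GATHER$(J,V_1,I_1)$ and GATHER$(J,V_2,I_2)$. All rows of $F$ now contain $I$. A row outside $F$ that these two calls alter is left without $I_1$ or without $I_2$. Hence the free rows of $J$ containing $I$ all lie in $F\cup Z$. The free support of $I$ is between $k$ and $\kappa$, so $V$ is still unsafe. The bags of $V_1$ and $V_2$ are preserved.

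*Case 3: $V=\{t\}$ is unsafe.* Here $t$ occurs in $P$. Run GATHER$(\{P\},V,V)$ and insert $t$ in the rows of $F$ that still lack it. The free support of $t$ in $P$ is either unchanged or at most $\kappa$. If $J=\{P\}$, the leaf therefore remains unsafe.

If $|J|>1$, the free support of $t$ in $J$ may have reached $\kappa+|J|$. At least $|J|$ occurrences then lie in movable rows outside $F$. One of them is in $P$, or two are in the same cluster. We can thus delete one without changing the set of clusters where $t$ occurs. Repeat this until the leaf is unsafe. There are no more deletions than insertions.

Finally, if $P$ has a filler, insert it in all rows of $F$ and in all altered rows. Call the result $D'$. Every row of $F$ contains $S$, and only movable rows were changed.

We count the altered rows outside $F$. Case 1 alters at most $k$. If the first call in Case 2 or 3 makes $i$ exchanges, these cases alter at most $i+2(k-i)$ and $i+(k-i)$ rows respectively. Each unit thus alters at most $k|I|$ rows outside $F$, which gives the bound $(m+1)k$.

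It remains to check the clusters. A term tested above the node of a cluster lies in all of its records or in none. It is not shared by that cluster, and the operations keep it in all records or in none. The executed splits therefore route every row as before. Consider the label of a refused split. It is not shared by its cluster either, so its free support there is unchanged or, by Case 3, at most $\kappa$. The split is refused again. By induction from the root, $D'$ has the same clusters.

The set $T^{P_0}$ and the guide records are unchanged, and so is the filler. Altered records are nonempty, because they contain the filler or the term common to their cluster. The three cases establish conditions (a)–(c) of Lemma 1. □

**Protection against stronger adversaries.** Knowledge of other users' records is identified as a weakness in [9, Section 5]. By Lemma 2, an adversary who knows $c$ complete records, with their rows, still faces $k$ other candidates. The cost is that $k$ becomes $k+c$ in Theorem 1.

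Like the guarantee of [9], Lemma 2 concerns which datasets remain possible, and does not bound posterior probabilities. Its candidates are free rows, so it uses the assumption that the target's row is unknown. With no pilot and $\varepsilon=0$ this assumption is not needed, since $F$ can then be any $k$ rows of $P$ outside $Z$.

## 6. INFORMATION LOSS

We use three standard bounds [8] for a binomial variable $B$ with $q$ trials and mean $\mu$. For $x>0$ and $0<\gamma<1$,
$$\Pr[B\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2},\qquad \Pr[B\ge\mu+x]\le e^{-x^2/(2\mu+2x)},\qquad \Pr[|B-\mu|\ge x]\le2e^{-2x^2/q}.\tag{1}$$

Route all rows through the publisher's tree without refusing any split. The nonempty sets of rows that reach its nodes are the *potential clusters*. They do not depend on the coins. Any two are nested or disjoint, so there are at most $\nu=2N$ of them. For a single keyed cluster take $\nu=1$. Given $\gamma\in(0,1)$, set
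$$\ell=\ln\frac{2\nu n^m}{\delta},\quad \theta=\Big\lceil\frac{2\ell}{\gamma^2}\Big\rceil,\quad \varepsilon=\frac{(1-\gamma)\theta}{\theta+\kappa},\quad K=\Big\lceil\frac{\theta+\kappa}{(1-\gamma)^2}\Big\rceil.\tag{2}$$

LEMMA 3. *With probability at least $1-\delta$, the following hold for every itemset in every potential cluster.*

*(a) If its support outside the pilot is at least $K$, its guide support is at least $\theta$.*

*(b) If its guide support is at least $\theta$, its free support exceeds $\kappa$.*

PROOF. In (a) the guide support has mean at least $\theta/(1-\gamma)$. By (1), the statement fails with probability at most $e^{-\gamma^2\theta/2}\le e^{-\ell}$.

For (b), take the first $\theta+\kappa$ non-pilot rows that contain the itemset, or all of them if there are fewer. If (b) fails, at least $\theta$ of these are guide rows. Their number is dominated by a binomial variable of mean $(1-\gamma)\theta$, so by (1) this has probability at most $e^{-\ell}$. A union bound over $2\nu n^m$ events completes the proof. □

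**Dense partitions.** Assume the event of Lemma 3. By (a), every $K$-dense partition that avoids the filler is available to the planner. By (b), every set of the plan is safe. Each such set is a node of the hierarchy, and so lies in the domain of a published record chunk. The output therefore matches the $K$-dense partitions. If the algorithm stopped after sampling, (a) and (b) imply that only the empty partition is $K$-dense.

With $c=0$ and $\gamma=1/2$, Equation (2) gives $K\le4k+32\ell+4$. Together with Lemma 2, this proves Theorem 1 and the upper bound of Theorem 2(b). When $k\ge8\ell$, the choice $\gamma=(\ell/k)^{1/3}$ gives the sharper bound $K=k+O(k^{2/3}\ell^{1/3})$.

**Hierarchical partitions.** Take $\varepsilon=c=0$, an empty plan and the given hierarchy. The algorithm is deterministic, and a node is safe exactly when it is $(k+1)^m$-anonymous. Every such node lies in a maximal safe node. This proves the upper bound of Theorem 2(a).

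**Arbitrary partitions.** For Theorem 2(c) we use a variant of the algorithm, with $\kappa=k+n^m$ and $\gamma=1/2$ in (2). Thus $K=O(k+n^m)$ for $\delta=1/2$. If there are fewer than $\kappa$ free rows, the variant publishes only a term chunk. Replacing $k$ records by $T^P$ then gives a witness.

Otherwise, call a vertical partition *feasible* if every itemset inside one of its sets either does not occur in $P$ or has guide support at least $\theta$. Fix a total order on partitions that sorts first by $u$ and then by $\sum_V|V|^2$. Choose the greatest feasible partition. Publish it if all its sets are safe, and otherwise publish only a term chunk.

In the event of Lemma 3, every $K^m$-anonymous partition is feasible and every feasible partition has safe sets. With fewer than $\kappa$ free rows, this leaves only the empty partition. The utility bound follows. For transparency there are two cases.

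Suppose that the chosen partition is published. Let $Z$ hold one row for each itemset that occurs in $P$, so $|Z|\le n^m$. Choose $F$ as in Lemma 2, apply Case 1 to each chunk that meets $S$, and insert the other terms of $S$ in the rows of $F$. The guide records and $T^P$ are unchanged, and every itemset that occurred still occurs. Hence no new partition becomes feasible. The chosen partition has the same bags as before, so it is chosen and published again.

Suppose instead that one of its sets is unsafe. Feasibility then implies that there are at least $\theta$ guide rows. If $T^P=\{t_0\}$, the input is its own witness. If not, write $T^P$ in all guide rows and in $k$ free rows, and $\{t_0\}$ in the remaining rows. The partition $\{T^P\}$ is now feasible and greatest. It is unsafe, since the terms other than $t_0$ have free support $k$. The output is again the term chunk $T^P$.

## 7. LOWER BOUNDS

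The bounds in this section use Guarantee 1 only for itemsets that occur in the input.

**Dependence on $k$.** Let $u$ count the terms in record chunks. If $K<k$, take $k$ records containing $t_0$, of which $K$ also contain a term $t$. The set $\{t_0,t\}$ is $K$-dense, but $t$ must go to the term chunk. All three thresholds are therefore at least $k$.

Now let $K=k$, and take $k$ records containing $t_0$, of which one also contains $t$. A deterministic algorithm that matches the hierarchical partitions puts $t_0$ in a record chunk and $t$ in the term chunk. In a witness for $\{t\}$, both singletons are $k^m$-anonymous. The algorithm gives the same output on the witness, and so fails to match there. This completes Theorem 2(a).

**Hard clusters.** For the other bounds we use the utility $u_2$. The idea is to force the algorithm to distribute many random terms between two chunks. A good distribution reveals how the chunks are aligned.

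Take $s\ge k$ rows, and describe each term by the set of rows that contain it. Let $\mathcal F_A,\mathcal F_B$ be nonempty families of row sets with $|a\cap b|=1$ for all $a\in\mathcal F_A$ and $b\in\mathcal F_B$. Given $q$ and $p$, put $M=\max\{(q+1)^2+2,|\mathcal F_A|,|\mathcal F_B|\}$. The cluster has:

- $M$ *A-terms*, which list all members of $\mathcal F_A$, with repetitions;
- $M+q+1$ *B-terms*, which list $\mathcal F_B$ in the same way;
- the key $t_0$;
- $q$ *probes*, each containing each row independently with probability $p$.

The probes and the key are *flexible*. A partition is *two-sided* if it consists of two sets that cover all terms, the first containing the A-terms and the second the B-terms. If $j$ flexible terms are in the second set, the two sizes are $M+q+1\mp j$. The utility is then $u_*+j^2$, where $u_*=(M+q+1)(M+q)$.

LEMMA 4. *A $k^m$-anonymous partition of utility at least $u_*+j^2$ is two-sided, with at least $j$ flexible terms in its second set.*

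PROOF. Regard each term of the term chunk as a singleton part. No part has both an A-term and a B-term, since such a pair has support 1. Merge the parts that contain A-terms into one set and all other parts into another. The result is two-sided, with utility at most $u_*+(q+1)^2$. If either set came from several parts, merging added at least $M-1>(q+1)^2$ pairs. The original utility was then below $u_*$, a contradiction. □

A *test* is a family of row sets. Let $\mathcal E$ be a collection of tests that is closed under permutations of the rows, and put $\Delta=q^{3/4}$. A list of probes is *typical* if, for each $E\in\mathcal E$, the number of probes in $E$ is within $\Delta$ of its expectation. By (1), a random list is atypical with probability at most $\eta=2|\mathcal E|e^{-2\sqrt q}$. For a two-sided output, let $\varphi(E)$ count the probes of the second chunk that lie in $E$.

LEMMA 5. *Fix a transparent algorithm and its coins. With probability at least $1-(1+(s!)^4)\eta$, the probes are typical and the following holds. If the output is two-sided, then for all $a\in\mathcal F_A$ and $b\in\mathcal F_B$ there is a row permutation $\sigma$ with*
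$$|a\cap\sigma b|\ge2\qquad\text{and}\qquad|\varphi(\sigma E)-\varphi(E)|\le2\Delta\ \text{ for all }E\in\mathcal E.$$

PROOF. Any cluster with the same two-sided output as the input arises by applying a row permutation $\alpha$ to the terms of the first chunk and a row permutation $\alpha'$ to those of the second. Call a list $Y$ of probes *exceptional* if its output is two-sided and is also the output of a cluster whose list $Y'$ of probes is atypical.

Given $Y'$, there are at most $(s!)^2$ possibilities for the A-terms and B-terms of that cluster. Each possibility determines one output, and a two-sided output comes from at most $(s!)^2$ lists $Y$. Each such $Y$ has the same probability as $Y'$, because corresponding probes have equal supports. Summing over $Y'$, the exceptional lists have probability at most $(s!)^4\eta$.

Let $Y$ be typical and not exceptional, with a two-sided output. Take a witness for a pair of terms with row sets $a$ and $b$, and put $\sigma=\alpha^{-1}\alpha'$. Then $|a\cap\sigma b|\ge k\ge2$. The probes of the witness are typical, and remain so when $\alpha^{-1}$ is applied to all of them. Thus applying $\sigma$ to the probes of the second chunk alone turns $Y$ into another typical list. This changes the number of probes in $\sigma E$ by $\varphi(E)-\varphi(\sigma E)$. Both counts are within $\Delta$ of the same expectation, which proves the bound. □

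In the next two lemmas $m\ge2$ is fixed, $2\le k\le K$, and limits are taken as $K\to\infty$. We show that, for every outcome of the coins, the algorithm succeeds with probability $o(1)$ over the probes, uniformly. By averaging, it then succeeds with probability $o(1)$ on some fixed input.

**Dense partitions.** Here a single witness need not move enough rows to give a contradiction, so we compose many witnesses.

LEMMA 6. *On a domain of size $2^{O(K)}$, every transparent algorithm has an input on which it matches the $K$-dense partitions with probability $o(1)$.*

PROOF. *Parameters.* Put $p=(m-1)/(m+1)\ge1/3$, and let $\xi$ be a Bernoulli variable of mean $p$. Define
$$\mu=\mathbb E\,2^{\xi}=\frac{2m}{m+1},\qquad \beta=\frac{(\mathbb E\,2^{\xi/2})^2}{\mu}<1.$$
Fix an integer $\lambda\ge2$ with $\beta^{\lambda/2}\le1/12$. Put $C=\lceil16mp^{-m}\rceil$, and fix a positive integer $h$ with $2^{h/4}\ge18(Ch+2)$. These constants depend only on $m$. Set
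$$L=\lambda K,\qquad \tau=(m-1)L,\qquad d=mL+K,\qquad q=2^{hd}.$$

The rows form a disjoint union $\{0\}\cup X\cup W$ with $|X|=d$ and $|W|=Chd$. The members of $\mathcal F_A$ are obtained from $\{0\}\cup W$ by omitting at most $L$ rows of $W$. Those of $\mathcal F_B$ are obtained from $\{0\}\cup X$ by omitting at most $L$ rows of $X$. The cluster has $2^{O(K)}$ terms. The number of $d$-element row sets is $\Lambda=\binom sd\le(3(Ch+2))^d$, so
$$\Lambda\Delta\le6^{-d}q.\tag{3}$$

For all $d$-element row sets $R,R'$ we use the tests
$$G_R=\{y:|R\setminus y|\le L\},\qquad H_R=\{y:1\le|R\cap y|\le\tau\},$$
and the complement of $H_R\cup H_{R'}$. Since $s=O(d)$ and $q=2^{hd}$, the event of Lemma 5 has probability $1-o(1)$.

*A good dense partition.* Any set of at most $m$ probes shares, in expectation, at least $16mhd$ rows of $W$. By (1), all such sets share at least $d$ rows of $W$, except with probability $q^me^{-2mhd}=o(1)$. Assume this event and that of Lemma 5.

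Place the key and the probes in $G_X$ with the B-terms, and all other probes with the A-terms. Every term of the second set misses at most $L$ rows of $X$, and every A-term misses at most $L$ rows of $W$. As $d-mL=K$, both sets are $K$-dense.

Let $\rho$ be the probability that a random probe lies in $G_X$, and note that $\rho\ge p^d\ge3^{-d}$. Suppose that the algorithm matches this partition. By Lemma 4 its output is two-sided, and
$$\text{the second chunk has at least }q\rho-\Delta\text{ probes.}\tag{4}$$

*Probes that the second chunk must avoid.* Let $y\in H_X$. With at most $m-1$ B-terms we can omit all rows of $y\cap X$ if $0\in y$, and all but one of them if $0\notin y$. In both cases these terms and $y$ form an itemset of support 1. Hence $\varphi(H_X)=0$.

Let $\Gamma$ be the group generated by the permutations of Lemma 5. The orbit of the set $X$ under $\Gamma$ has at most $\Lambda$ members, so each of them is reached from $X$ by fewer than $\Lambda$ applications of generators. Since $\sigma H_R=H_{\sigma R}$, it follows that
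$$\varphi(H_{gX})\le2\Lambda\Delta\qquad\text{for all }g\in\Gamma.\tag{5}$$

*Some $g$ moves $X$ far.* For all $a\in\mathcal F_A$ and $b\in\mathcal F_B$, some orbit of $\Gamma$ on rows meets both $b\cap X$ and $a\cap W$. Indeed, a generator maps two rows of $b$ into $a$. Either it maps a row of $b\cap X$ into $a\cap W$, or it maps a row of $b\cap X$ to $0$ and maps $0$ into $a\cap W$.

Apply this repeatedly, each time omitting from $a$ and $b$ the rows already found. We obtain $L$ disjoint pairs in $X\times W$, each within one orbit. An orbit $O$ that holds $i$ of these pairs has at least $i$ rows in $X$ and at least $i$ outside $X$. A uniformly random $g\in\Gamma$ sends each row to a uniformly random row of its orbit, so
$$\mathbb E\,|gX\setminus X|=\sum_O\frac{|O\cap X|\,|O\setminus X|}{|O|}\ge\frac L2.$$
Fix $R=gX$ with $z=|R\setminus X|\ge L/2$. Let $\rho'$ be the probability that a random probe lies outside $H_X\cup H_R$. By (5) and typicality,
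$$\text{the second chunk has at most }q\rho'+(2\Lambda+1)\Delta\text{ probes.}\tag{6}$$

*Comparison of $\rho'$ and $\rho$.* A probe $y$ outside $H_X\cup H_R$ misses $X$, misses $R$, or satisfies $|y\cap X|+|y\cap R|\ge2\tau$. Put $\omega=2^{-\tau}\mu^{mL}$. Since $1-p=\mu/m\le\mu/2$, each of the first two events has probability at most $\omega2^{-L}$. Markov's inequality, applied to $2^{(|y\cap X|+|y\cap R|)/2}$, bounds the probability of the third by $2^{-\tau}\mu^{d-z}(\beta\mu)^z$. Therefore
$$\rho'\le\omega\big(2^{1-L}+2^K\beta^{L/2}\big).$$

On the other hand, $y\in G_X$ if $y$ contains $K$ prescribed rows of $X$ and exactly $\tau$ of the other $mL$. Using $2p/\mu=1-1/m$ and $(1-p)/\mu=1/m$, we get
$$\rho\ge p^K\binom{mL}{\tau}p^\tau(1-p)^L=p^K\omega\binom{mL}{\tau}\Big(1-\frac1m\Big)^{\tau}\Big(\frac1m\Big)^L\ge\frac{3^{-K}\omega}{mL+1}.$$
The last step holds because $\tau$ is a mode of the binomial distribution with parameters $mL$ and $1-1/m$. By the choice of $\lambda$,
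$$\rho'/\rho\le(mL+1)\big(2(3/4)^K+2^{-K}\big)=o(1).$$
By (3) we also have $\Lambda\Delta=o(q\rho)$. Statements (4) and (6) thus contradict each other for large $K$. □

**Arbitrary partitions.** A support of zero can be destroyed by moving one row, and a single witness suffices.

LEMMA 7. *On a domain of size $O(K^{16m+16})$, every transparent algorithm has an input on which it matches the $K^m$-anonymous partitions with probability $o(1)$.*

PROOF. Take rows $\{0\}\cup X\cup W$ with $|X|=K-1$ and $|W|=K^{2m+2}$. Let $\mathcal F_A$ consist of $a=\{0\}\cup W$ and $\mathcal F_B$ of $b=\{0\}\cup X$. Put $p=K^{-2}$ and $q=|W|^4$. There are $O(q^2)=O(K^{16m+16})$ terms, and $\Delta=o(qp)$. For all $K$-element row sets $R,R'$, use the tests
$$G_R=\{y:y\cap R=\emptyset\},\qquad H_R=\{y:|y\cap R|=1\},$$
and the complement of $H_R\cup H_{R'}$. As $s\log s=o(\sqrt q)$, the event of Lemma 5 has probability $1-o(1)$. By (1), every set of at most $m$ probes shares at least $K$ rows of $W$, except with probability $q^me^{-K^2/8}=o(1)$. Assume both events.

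Place the key and the probes in $G_b$ with the B-terms, and the other probes with the A-terms. An itemset of the second set that has both a B-term and a probe has support 0. All other itemsets within either set have support at least $K$. So the partition is $K^m$-anonymous. If the algorithm matches it, Lemma 4 gives a two-sided output with at least $q\rho-\Delta$ probes in the second chunk, where $\rho=\Pr[y\cap b=\emptyset]$.

That chunk is $k^m$-anonymous, so $\varphi(H_b)=0$. Lemma 5 supplies $\sigma$ with $\sigma b\ne b$ and $\varphi(H_{\sigma b})\le2\Delta$. For $K\ge8$, a random probe lies outside $H_b\cup H_{\sigma b}$ with probability at most
$$\rho+\Pr[|y\cap b|\ge2]-\Pr[y\cap b=\emptyset,\ |y\cap\sigma b|=1]\le\rho+\frac{K^2p^2}{2}-p(1-p)^{2K}\le\rho-\frac p4.$$
The second chunk thus has at most $q\rho-qp/4+3\Delta$ probes, a contradiction for large $K$. □

To complete Theorem 2, observe that both classes shrink as $K$ grows. For large $n$, let $K_1$ be the largest value for which the construction of the relevant lemma uses at most $n$ terms. If $k\le K_1$, the lemma shows that the threshold exceeds $K_1$. In every case the threshold is at least $k$. Since $K_1=\Omega(\log n)$ in Lemma 6 and $K_1=\Omega(n^{1/(16m+16)})$ in Lemma 7, parts (b) and (c) follow.

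## 8. RELATED WORK

Wong et al. [11] showed that an algorithm's effort to minimize information loss can disclose private values. Zhang et al. [13] modelled adversaries who know the disclosure algorithm, and Liu et al. [6] developed the $k$-jump strategy for that setting. Xiao et al. [12] introduced transparent $l$-diversity, which bounds posterior probabilities. These works treat relational tables with a designated sensitive attribute. Here any term may be both identifying and sensitive, and the leak lies in the choice of a vertical partition.

Preventing a decision from leaking by restricting what it may read is the principle of simulatable auditing [4]. Li et al. [5] combine data-independent recoding with sampling to obtain differential privacy. Selecting a model on one part of the data and validating it on another is standard in statistics. Section 7 shares with fingerprinting lower bounds [3] the intuition that accurate decisions about many random columns expose the rows. Transparency bounds no likelihood ratio, however, so we count witnesses and compose their permutations instead.

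**Privacy on set-valued data.** The notion of $k^m$-anonymity comes from [10], where it is enforced by generalization along a term hierarchy. The disassociation format, horizontal splitting on terms, and the definition of the guarantee through an inverse transformation are due to [9]. So is the idea of assembling $k$ candidates from subrecords, on which Lemma 2 builds. Loukides et al. [7] adapted the method to health records. The closest works to ours are [2], which first observed that the inverse of the algorithm may contain no witness, and [1], which removes covered items and evaluates the resulting loss experimentally. To our knowledge, neither a transparent disassociation algorithm with a proved utility bound nor a lower bound for such algorithms was previously known.

## 9. CONCLUSIONS

We showed that disassociation can provide $k^m$-anonymity against adversaries who know the algorithm, its coins and a prescribed number of complete records, while publishing only true subrecords. For fixed $m\ge2$, the support threshold needed for optimal utility is exactly $k+1$ for deterministic algorithms on a hierarchy, and $\Theta(k+\log n)$ for dense partitions. For arbitrary anonymous partitions it grows polynomially with the domain size. The exponent in this last case remains open.
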